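# When Does the Dissipative Proximal Method Inherit Strong Convergence from its Dynamical System?

Claude

*Autonomous unpublished manuscript*

The dissipative proximal method of Maingé and Moudafi discretizes a first order system with parameters $\beta,b>0$ and $a>-b$. We ask whether it inherits strong convergence from that system. Suppose that the maximal monotone operator has a zero, that the inertial parameters are nondecreasing and lie in an explicit range, and that the steps are bounded away from zero with $\sum_{k\le n}\lambda_k^2=O(\sum_{k\le n}\lambda_k)$. If $a>0$, strong convergence from all initial data holds for the method if and only if it holds for the system, and if and only if it holds for the proximal point algorithm with unit step. In infinite dimension, the growth condition on the steps is necessary for this equivalence, and for $a\le0$ both implications between the system and the method fail. In particular, there is an operator whose semigroup converges strongly from every point, while for every constant step some proximal sequence does not. For subdifferentials the equivalence holds for all $a>-b$.

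*Keywords:* Monotone operators; inertial proximal methods; strong convergence; asymptotic equivalence

*Mathematics Subject Classification:* Primary 47H05, 47J25; Secondary 47H20, 65K10

## 1. Introduction and preliminaries

Let $\mathcal H$ be a real Hilbert space, let $A$ be a maximal monotone operator on $\mathcal H$ with at least one zero, and write $J_\lambda=(I+\lambda A)^{-1}$. For $\beta,b>0$ and $a>-b$, consider the system

$$\dot x+\beta Ax+ax+by\ni0,\qquad \dot y+ax+by=0. \tag{1}$$

It has a unique locally Lipschitz solution for all $x_0\in D(A)$ and $y_0\in\mathcal H$ [6, Chapter III]. It was introduced for gradients in [2]; see [10] for related systems with monotone operators. When $a=0$ and $y_0=0$, it reduces to the equation $\dot x+\beta Ax\ni0$ of the semigroup generated by $A$.

By discretizing (1), Maingé and Moudafi [11] obtained the Dissipative Proximal Method (DPM):

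$$\left[\begin{array}{l}x_{n+1}=J_{\lambda_n}\big(x_n-\theta_n(\alpha x_n+\gamma y_n)\big),\\ y_{n+1}=(1-\gamma)y_n-\alpha\big(\mu x_{n+1}+(1-\mu)x_n\big).\end{array}\right. \tag{2}$$

Here $\lambda_n,\theta_n>0$, $\gamma\in(0,2)$, $\mu\in[0,1]$ and $\alpha\in\mathbb R$. They proved weak convergence when $\inf\lambda_n>0$ and $(\theta_n)$ is nondecreasing and small enough. The following assumption covers that regime.

**(H)** $\inf\lambda_n>0$, the sequence $(\theta_n)$ is nondecreasing with a finite limit $\theta$, and $\tau:=\theta\alpha(1-\gamma\mu)$ satisfies $-\gamma^2/(2+\gamma)<\tau<2-\gamma$.

The choice $\alpha=0$, $y_0=0$ gives the proximal point algorithm [15]. The choice $(\alpha,\gamma,\mu)=(-1,1,0)$ gives the inertial method of [1], for which the restriction on $\tau$ reads $\theta<1/3$.

The motivation of [11] is that a good discretization should retain the behavior of its equation. We test this principle on convergence in norm, which can fail both for gradient flows [4] and for proximal sequences [9, 5]. If every trajectory of (1) converges strongly, must every sequence generated by (2) do so, and conversely? We compare three properties of $A$.

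- **(S)** $J_1^jx$ converges strongly as $j\to\infty$, for every $x\in\mathcal H$.
- **(S$_c$)** For the given $a,b,\beta$, the component $x(t)$ of every solution of (1) converges strongly.
- **(S$_d$)** For the given parameters, every sequence $(x_n)$ generated by (2) converges strongly.

The closest earlier results compare proximal sequences with the semigroup. The two have the same convergence behavior when the steps lie in $\ell^2\setminus\ell^1$, by work of Passty [13] and of Sugimoto and Koizumi [16]. Güler [9] treated bounded, nonsummable steps when $A$ is a subdifferential. See [14] for a survey, and [12, 3] for the underlying notion of almost-orbit. These results do not cover a general monotone operator with steps bounded away from zero. In that setting we have not found in the literature even the fact that strong convergence is independent of a constant step size.

Our answer involves the condition

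$$\sup_n\ \frac{\lambda_0^2+\dots+\lambda_n^2}{\lambda_0+\dots+\lambda_n}<\infty. \tag{L}$$

It holds for bounded steps and for some unbounded ones, and it fails when $\lambda_n\to\infty$.

Theorem 2.4 shows that the three properties are equivalent when $a>0$ and (H), (L) hold. Within these limits, strong convergence depends on the operator alone. In infinite dimension, Theorem 3.1 shows that the equivalence fails for every choice of parameters satisfying (H) but not (L). Theorem 3.3 shows that neither of (S) and (S$_c$) implies the other when $a\le0$. Its case $a=0$ says that the implicit Euler scheme can destroy the strong convergence of a contraction semigroup.

Some of the tools are classical. Inequality (3) below is the computation used to show that Yosida approximations form a Cauchy family [6]. The quadratic form in Lemma 2.3 is a G-stability estimate in the sense of Dahlquist [7]. Section 3 prescribes orbits and then extends the operator, as Genel and Lindenstrauss did [8], and we claim no novelty for the Gaussian curve used there. The additional task in that section is to control *all* the orbits of the extension.

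## 2. Strong Convergence

An *approximate trajectory* of $A$ is a triple $(z,g,e)$, with $z$ locally absolutely continuous and $g,e\in L^2_{loc}$, such that

$$\dot z=-g,\qquad g\in A(z+e)\quad\text{a.e.}$$

For two such triples, monotonicity gives

$$\frac{d}{dt}|z-\tilde z|^2\le2\langle g-\tilde g,e-\tilde e\rangle. \tag{3}$$

Let $w_{j+1}=J_1w_j$. The *proximal path* issued from $w_0$ at time $T$ is the piecewise affine curve with $w(T+j)=w_j$. Its speed is $s(t)=|w_{j+1}-w_j|$ on $[T+j,T+j+1)$. Since $J_1$ is firmly nonexpansive and has a fixed point, $s$ is nonincreasing and square integrable. Every zero of $A$ is a constant proximal path.

We shall often use the Cauchy criterion in the following form. If, for every $\varepsilon>0$, a curve eventually stays within $\varepsilon$ of some strongly convergent curve, then it converges strongly.

**Lemma 2.1.** *Let $w$ be a proximal path issued at time $T$. There is a locally absolutely continuous $\Theta\ge0$, with $\Theta(T)=0$, such that every approximate trajectory satisfies*

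$$\frac d{dt}\big(|z-w|^2+\Theta\big)+s^2\le2\langle g,e\rangle+2s\,(|g|+|e|)\quad\text{a.e.} \tag{4}$$

**Proof.** Write $t=T+j+\zeta$ with $0\le\zeta<1$. The path is an approximate trajectory with $\tilde g=w_j-w_{j+1}$ and $\tilde e=-(1-\zeta)\tilde g$. Put $\Theta=\zeta(1-\zeta)s^2$. Then $|\tilde e|\le|\tilde g|=s$ and $2\langle\tilde g,\tilde e\rangle=-s^2-\dot\Theta$. Expanding (3) gives (4). □

**Lemma 2.2.** *Let $(z,g,e)$ be an approximate trajectory with $g,e\in L^2(T,\infty)$, and let $w$ be the proximal path issued from $z(T)$ at time $T$. Then*

$$\sup_{t\ge T}|z(t)-w(t)|^2\le3\int_T^\infty(|g|^2+|e|^2).$$

*In particular, if* (S) *holds, then $z$ converges strongly.*

**Proof.** The right side of (4) is at most $s^2+3(|g|^2+|e|^2)$. Integrate to obtain the bound, then let $T\to\infty$ for the last assertion. □

We next rewrite (2), assuming (H). Put $\tau_n=\theta_n\alpha(1-\gamma\mu)$ and

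$$u_0=0,\qquad u_{n+1}=(1-\gamma)u_n+x_{n+1}-x_n,\qquad k_n=-\theta_n(1-\gamma)^n(\alpha x_0+\gamma y_0).$$

The second line of (2) gives $\theta_n(\alpha x_n+\gamma y_n)=\tau_nu_n-k_n$. The first line therefore provides $g_n\in Ax_{n+1}$ with

$$\lambda_ng_n=k_n-\tau_nu_n-(x_{n+1}-x_n)=\sigma_nu_n-u_{n+1}+k_n,\qquad \sigma_n:=1-\gamma-\tau_n.$$

The numbers $r_n=\gamma/(\gamma+\tau_n)$ are positive and tend monotonically to a limit $r>0$. Define

$$h_n=r_n\lambda_n,\qquad t_n=h_0+\dots+h_{n-1},\qquad z_n=x_n-(1-r_n)u_n.$$

Since $(1-r_n)\gamma=r_n\tau_n$, we obtain

$$z_{n+1}=z_n-h_ng_n+f_n,\qquad f_n:=r_nk_n+(r_{n+1}-r_n)u_{n+1}.$$

On $[t_n,t_{n+1})$ we thus have the approximate trajectory

$$z(t)=z_n-(t-t_n)g_n,\qquad g(t)=g_n,\qquad e(t)=(1-r_n)u_{n+1}+r_nk_n-(t_{n+1}-t)g_n,$$

for which $z+e=x_{n+1}$. At time $t_{n+1}$, the curve $z$ jumps by $f_n$. With $\rho_n=|u_n|+|u_{n+1}|+|k_n|$, we have on this interval

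$$|x_{n+1}-x_n|+h_n|g_n|+|e(t)|\le C\rho_n. \tag{5}$$

In this section, $C$ denotes constants that depend only on the parameters of (1) or (2).

Given $m>N$ and a proximal path $w$ issued at time $t_N$, set

$$M=\max_{N\le n\le m}|z_n-w(t_n)|,\qquad U^2=\sum_{n=N}^m|u_n|^2,\qquad E=\sum_{n\ge N}|k_n|,$$

$$V^2=\int_{t_N}^{t_m}s^2,\qquad W^2=\sum_{n=N}^{m-1}h_n^2s(t_n)^2.$$

**Lemma 2.3.** *Assume* (H).

*(i) There is $N_0$, depending only on the parameters, such that for $m>N\ge N_0$,*

$$M^2+U^2+V^2\le C\big(|z_N-w(t_N)|^2+|u_N|^2+E^2+(U+E)W\big). \tag{6}$$

*(ii) The series $\sum\rho_n^2$ and $\sum|f_n|$ converge, and $|z_n-q|$ converges for every zero $q$ of $A$.*

*(iii) If* (L) *holds, then $W^2\le C\big(V^2+(1+t_N)s(t_N)^2\big)$.*

**Proof.** (i) We have

$$2\int_{t_n}^{t_{n+1}}\langle g,e\rangle=2\langle h_ng_n,(1-r_n)u_{n+1}+r_nk_n\rangle-|h_ng_n|^2,$$

where $h_ng_n=r_n(\sigma_nu_n-u_{n+1}+k_n)$. Replace $r_n,\sigma_n$ by their limits $r,\sigma$, and $k_n$ by $0$. The error is at most $o(1)(|u_n|^2+|u_{n+1}|^2)+C|k_n|\rho_n$, and the expression becomes

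$$-r\big[(2-r)|u_{n+1}|^2-2\sigma\langle u_n,u_{n+1}\rangle+r\sigma^2|u_n|^2\big]\le-r\big[p_1|u_{n+1}|^2-p_2|u_n|^2\big],$$

with $p_1=2-r-|\sigma|$ and $p_2=|\sigma|(1-r|\sigma|)$.

By (H), $|\sigma|<1$. Moreover $r(1-\sigma)=\gamma<2$, and $r(1+\sigma)<2$ is equivalent to $\tau>-\gamma^2/(2+\gamma)$. Hence $p_2\ge0$ and

$$4\delta:=r(p_1-p_2)=r(1-|\sigma|)\big(2-r(1+|\sigma|)\big)>0.$$

Summing over $n$ gives, for large $N$,

$$2\int_{t_N}^{t_m}\langle g,e\rangle\le-2\delta U^2+C(|u_N|^2+E^2).$$

Since $s$ is nonincreasing and $\inf h_n>0$, (5) gives

$$2\int_{t_N}^{t_m}s\,(|g|+|e|)\le C\sum_{n=N}^{m-1}\rho_nh_ns(t_n)\le C(U+E)W.$$

The jump at $t_{n+1}$ increases $|z-w|^2$ by at most $2|f_n|M$, and $\sum_{n=N}^{m-1}|f_n|\le CE+|r-r_N|U$. Integrating (4), we find

$$|z_m-w(t_m)|^2+V^2+2\delta U^2\le R_m,$$

where

$$R_m=|z_N-w(t_N)|^2+C\big(|u_N|^2+E^2+(U+E)W\big)+2\big(CE+|r-r_N|U\big)M.$$

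As $R_m$ is nondecreasing in $m$, we also have $M^2\le R_m$. Add the two inequalities. When $16|r-r_N|^2\le\delta$, Young's inequality absorbs the last term of $2R_m$, and (6) follows.

(ii) Take $w\equiv q$ in (6), so that $V=W=0$. This shows that $(z_n)$ is bounded and that $\sum|u_n|^2<\infty$, so both series converge. By (3) and (5),

$$|z_{n+1}-q|^2\le|z_n-q|^2+C\rho_n^2+2|f_n||z_{n+1}-q|,$$

and the last assertion follows.

(iii) Condition (L) gives $\sum_{k\le n}h_k^2\le Ct_{n+1}$. In particular $h_n^2\le C(t_n+h_n)$, so $t_{n+1}\le C(1+t_n)$. Thus $\sum_{k\le n}h_k^2\le C(1+t_n)$. Abel summation with the nonincreasing sequence $s(t_n)^2$ yields

$$W^2\le C\Big((1+t_N)s(t_N)^2+\sum_{n=N+1}^{m-1}(t_n-t_{n-1})s(t_n)^2\Big).$$

The last sum is at most $V^2$. □

System (1) has a similar form for every $a>-b$. Put $u=(ax+by)/(a+b)$ and $z=x-u$, and take $b\beta t/(a+b)$ as the new time. Then

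$$\dot z=-g,\qquad\dot u=-\eta g-\nu u,\qquad g\in A(z+u), \tag{7}$$

where $\eta=a/b>-1$ and $\nu=(a+b)^2/(b\beta)$. So $(z,g,u)$ is an approximate trajectory.

We can now prove the equivalence.

**Theorem 2.4.** *Let $A$ be maximal monotone with a zero.*

*(i) If $a>0$, then* (S$_c$) *is equivalent to* (S).

*(ii) If* (H) *and* (L) *hold, then* (S$_d$) *is equivalent to* (S).

*Both statements remain true if the initial data are restricted by $ax_0+by_0=0$ and $\alpha x_0+\gamma y_0=0$, respectively.*

**Proof.** For a sequence $w_{j+1}=J_1w_j$, write $\varepsilon_j^2=\sum_{i\ge j-1}|w_{i+1}-w_i|^2$. Then $\varepsilon_j\to0$, and $Aw_j$ contains the element $w_{j-1}-w_j$, of norm at most $\varepsilon_j$.

(i) Two solutions of (7) satisfy

$$\frac d{dt}\Big(|z-\tilde z|^2+\frac{|u-\tilde u|^2}\eta\Big)+\frac{2\nu}\eta|u-\tilde u|^2=-2\langle g-\tilde g,x-\tilde x\rangle\le0. \tag{8}$$

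Comparison with an equilibrium gives $u\in L^2$.

Since $a>0$, system (1) is governed by a maximal monotone operator for the norm $(a|x|^2+b|y|^2)^{1/2}$. By [6, Theorem 3.1], its solution has Lipschitz constant at most $C(|g_0|+|u(0)|)$ for any $g_0\in Ax_0$. Apply (8) to the solution and its translate by $h$, integrate, divide by $h^2$ and use Fatou's lemma. This gives

$$\int_0^\infty|\dot u|^2\le C(|g_0|+|u(0)|)^2. \tag{9}$$

Hence $g=-(\dot u+\nu u)/\eta\in L^2$ and $u(t)\to0$. By Lemma 2.2, (S) implies (S$_c$).

Conversely, assume (S$_c$). Start (7) from $z(0)=w_j$, $u(0)=0$, and issue $w$ from $w_j$ at time $0$. We have $2\eta\langle g,u\rangle=-\frac d{dt}|u|^2-2\nu|u|^2$. So (4) and (9) give

$$|z(t)-w(t)|^2+\frac{2\nu}\eta\int_0^t|u|^2\le C\int_0^ts\,(|\dot u|+|u|)\le C\varepsilon_j^2+\frac\nu\eta\int_0^t|u|^2.$$

The curve $z$ converges strongly and stays within $C\varepsilon_j$ of $w$. Letting $j\to\infty$ proves (S).

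(ii) Assume (S), and consider any sequence generated by (2). Issue $w$ from $x_N$ at time $t_N$. Since $g_{N-1}\in Ax_N$, we have $s(t_N)\le|g_{N-1}|$. Insert Lemma 2.3(iii) into (6), absorb $V$, and let $m\to\infty$:

$$\sup_{n\ge N}|z_n-w(t_n)|^2\le C\Big(\sum_{n\ge N}|u_n|^2+E^2+(1+t_N)|g_{N-1}|^2\Big).$$

By (5) and Lemma 2.3(ii), $\sum h_n|g_n|^2<\infty$, whereas $\sum h_n/t_{n+1}=\infty$. Hence $\liminf t_N|g_{N-1}|^2=0$, and the right side tends to zero along a subsequence of indices $N$. It follows that $(z_n)$ converges strongly, and so does $(x_n)$.

Conversely, assume (S$_d$). Start (2) from $x_0=w_j$ and $y_0=-\alpha w_j/\gamma$, so that $k_n\equiv0$. Since $|J_\lambda w_j-w_j|\le\lambda\varepsilon_j$,

$$|x_{n+1}-w_j|\le|x_n-w_j|+|\tau_n||u_n|+\lambda_n\varepsilon_j.$$

Fix $N=N_0$. Induction over the first $N$ steps gives $|z_N-w_j|+|u_N|\le C\varepsilon_j$.

Issue $w$ from $w_j$ at time $t_N$. Lemma 2.3(iii) gives $W\le C\varepsilon_j$, and absorbing $U$ in (6) gives $M\le C\varepsilon_j$, for every $m$. Also $|w(t)-w(t_n)|\le h_ns(t_n)\le C\varepsilon_j$ on $[t_n,t_{n+1}]$. As $(z_n)$ converges strongly, letting $j\to\infty$ proves (S).

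Both converse arguments used only the restricted initial data. □

In convex minimization, the original setting of (1), the sign of $a$ plays no role.

**Proposition 2.5.** *Let $A=\partial\phi$, where $\phi$ is proper, convex, lower semicontinuous and attains its minimum. Then* (S$_c$) *is equivalent to* (S) *for every $a>-b$.*

**Proof.** It remains to treat $-1<\eta\le0$. By (7) and the chain rule [6, Lemma 3.3], for any $p>0$,

$$\frac d{dt}\Big(\phi(x)+\frac p2|u|^2\Big)=-(1+\eta)|g|^2-(\nu+p\eta)\langle g,u\rangle-p\nu|u|^2.$$

This form is negative definite if we take $p=\nu/|\eta|$ for $\eta<0$, and $p=\nu$ for $\eta=0$. Hence

$$\int_0^\infty(|g|^2+|u|^2)\le C\big(\phi(x_0)-\min\phi+|u(0)|^2\big).$$

Thus $u(t)\to0$, and (S) implies (S$_c$) by Lemma 2.2.

For the converse, take $x_0=w_j$ and $u(0)=0$. If $q$ is a minimizer, then $\phi(w_j)-\min\phi\le\langle w_{j-1}-w_j,w_j-q\rangle\to0$. Lemma 2.2 applies again and gives (S). □

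## 3. Sharpness of the Assumptions

In this section $\mathcal H$ is infinite dimensional, so it contains a copy of $L^2(\mathbb R)\times L^2(\mathbb R)$. We use the following extension theorem [6, Chapter II]: every monotone graph has a maximal monotone extension whose domain lies in the closed convex hull of the original domain.

The curve $\Gamma(\zeta)=(2/\pi)^{1/4}\exp(-(\,\cdot-\zeta)^2)$ in $L^2(\mathbb R)$ satisfies

$$\langle\Gamma(\zeta),\Gamma(\bar\zeta)\rangle=e^{-(\zeta-\bar\zeta)^2/2}.$$

Let $v>0$ be nonincreasing and $C^1$, let $\dot\psi=v$, and put $P=\Gamma\circ\psi$. Then $|P|=1$, $|\dot P|=v$, $\langle\dot P,P\rangle=0$, and

$$\langle\dot P(t),P(\bar t)\rangle+\langle P(t),\dot P(\bar t)\rangle=D_vG_v\ge0, \tag{10}$$

where

$$G_v=\langle P(t),P(\bar t)\rangle,\qquad D_v=|\psi(t)-\psi(\bar t)|\,|v(t)-v(\bar t)|.$$

If $\psi\to\infty$, then $P$ does not converge strongly.

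**Theorem 3.1.** *Suppose that* (H) *holds and* (L) *fails. There is a maximal monotone operator $A$ with $A^{-1}(0)=\{0\}$ that satisfies* (S$_d$) *but not* (S).

**Proof.** *The operator.* Choose indices $n_j$, $j\ge1$, such that $T_j:=t_{n_j+1}\ge2^j$ and $\sum_{n\le n_j}h_n^2\ge2^jT_j$. Define

$$v(t)^2=\sum_{j\ge1}v_j(t)^2,\qquad v_j(t)=\frac{(2^{-j}T_j)^{1/2}}{T_j+t}\qquad(t\ge0).$$

Since $-\dot v_j\le v_j^2$, we have $0\le-v\dot v\le\sum v_j^3\le v^3$. Also, each $v_j^2$ contributes at least $1/4$ to $\sum_nh_n^2v(t_n)^2$. Therefore

$$\int v^2<\infty,\qquad\int v=\infty,\qquad0\le-\dot v\le v^2,\qquad\sum_nh_n^2v(t_n)^2=\infty. \tag{11}$$

Take $\psi(0)=0$. By (10), the pairs $(P(t),-\dot P(t))$, together with $(0,0)$, form a monotone graph. Extend it to a maximal monotone $A$ with domain in $K=\overline{\rm conv}(\{0\}\cup P([0,\infty)))$. Lemma 2.2, applied to $(P,-\dot P,0)$, shows that (S) fails. For $x\in K$ we have

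$$\sup_t\langle x,P(t)\rangle\ge|x|^2. \tag{12}$$

*A lower bound on $A$.* We claim that for each $c>0$ there is $C_c$ such that

$$g\in Ax,\quad\langle x,P(t)\rangle\ge c\quad\Longrightarrow\quad v(t)\le C_c|g|. \tag{13}$$

Since $x\in K$, the function $F(\zeta)=\langle x,\Gamma(\zeta)\rangle$ is nonnegative and has integral at most $\sqrt{2\pi}$. With $L=6/c$, it therefore drops below $c/2$ somewhere on $[\psi(t),\psi(t)+L]$. So $F'\le-c/(2L)$ at some point $\psi(\bar t)$ of this interval. Monotonicity gives

$$2|g|\ge\langle g,x-P(\bar t)\rangle\ge-\langle\dot P(\bar t),x\rangle\ge\frac{c}{2L}v(\bar t).$$

Finally, $-\dot v\le v^2$ implies $v(\bar t)\ge e^{-L}v(t)$. This proves (13). By (12) and (13), $0$ is the only zero of $A$.

*Convergence of DPM.* By Lemma 2.3(ii), $|x_n|$ and $|z_n|$ tend to the same limit $\ell$. Suppose that $\ell>0$. Given $N$, use (12) to choose $t_*$ with $\langle x_N,P(t_*)\rangle\ge|x_N|^2-1/N$. Put

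$$\tilde P(t)=P(t+t_*-t_N),\qquad\tilde v(t)=v(t+t_*-t_N).$$

We show that, if $N$ is large, then

$$\langle x_n,\tilde P(t_n)\rangle\ge\ell^2/2\qquad\text{for all }n\ge N. \tag{14}$$

This holds for $n=N$. Suppose that it holds for $N\le n<m$. Since $x_{n+1}-x_n\to0$, these indices satisfy $\langle x_{n+1},\tilde P(t_n)\rangle\ge\ell^2/4$. Then (13) and (5) give

$$h_n\tilde v(t_n)\le C\rho_n, \tag{15}$$

where constants may now depend on the sequence, but not on $N$, $m$ or $t_*$. By (3), $\frac d{dt}|z-\tilde P|^2\le2(|g|+\tilde v)|e|$. Integrating and including the jumps, we get

$$|z_m-\tilde P(t_m)|^2\le|z_N-\tilde P(t_N)|^2+C\sum_{n\ge N}(\rho_n^2+|f_n|).$$

Expand the squares, using $|\tilde P|=1$, $|z_n|\to\ell$ and $x_n-z_n\to0$. We obtain $\langle x_m,\tilde P(t_m)\rangle\ge\ell^2-o(1)$ as $N\to\infty$, uniformly in $m$. This closes the induction and proves (14).

Thus (15) holds for every $n\ge N$, and $\sum h_n^2\tilde v(t_n)^2<\infty$. But $1/v$ is $1$-Lipschitz and tends to infinity, so $\tilde v(t)/v(t)\to1$. This contradicts (11). Hence $x_n\to0$. □

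For the case $a\le0$ we add a second, faster Gaussian curve. An oscillating force in the second coordinate has a square integrable primitive, so the proximal algorithm barely feels it. The same force makes monotonicity compatible with a nonintegrable damping of exact trajectories.

For $t\ge T_0$, with $T_0$ large, put

$$v=t^{-1/2}(\log t)^{-2/3},\qquad\omega=t^{-1/2}(\log t)^{-1/3},\qquad\kappa=\frac{v\omega}4=\frac1{4t\log t}.$$

Note that $v\in L^2$, while $v$ and $\kappa$ are not integrable. Let $\dot\psi=v$, $\dot\chi=\omega$ and $P=\Gamma\circ\psi$, and define

$$X=(P,0),\qquad Y=(P,\Gamma\circ\chi),\qquad Z=(P,-v\,\Gamma'\circ\chi).$$

**Lemma 3.2.** *If $T_0$ is large enough, the pairs*

$$\big(X(t),-\dot Z(t)\big),\qquad\big(cY(t),\,c\kappa(t)Y(t)-c\dot Y(t)\big)\qquad(t\ge T_0,\ 0\le c\le1)$$

*form a monotone graph.*

**Proof.** Consider two pairs with times $t$ and $\bar t$. Write $\kappa=\kappa(t)$ and $\bar\kappa=\kappa(\bar t)$, and define $D_\omega,G_\omega$ as in (10). For two pairs of the first kind, the monotonicity product equals $D_vG_v\ge0$.

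For two pairs of the second kind, with coefficients $c$ and $\bar c$, it equals

$$2c^2\kappa+2\bar c^2\bar\kappa-c\bar c\big[(\kappa+\bar\kappa-D_v)G_v+(\kappa+\bar\kappa-D_\omega)G_\omega\big]. \tag{16}$$

For large times, $|\frac d{dt}\sqrt\kappa|\le\sqrt{v|\dot v|}$. The Cauchy–Schwarz inequality then gives

$$D_v\ge\Big(\int_{\bar t}^t\sqrt{v|\dot v|}\Big)^2\ge(\sqrt\kappa-\sqrt{\bar\kappa})^2,$$

and the same holds for $D_\omega$. The bracket in (16) is therefore at most $4\sqrt{\kappa\bar\kappa}$, so (16) is nonnegative.

Finally, take a pair of the first kind at time $t$ and one of the second kind at time $\bar t$. With $\Delta=\chi(t)-\chi(\bar t)$, the product equals $2c^2\bar\kappa-cQ$, where

$$Q=(\bar\kappa-D_v)G_v+\big[4\kappa(\Delta^2-1)-\dot v(t)\Delta\big]G_\omega.$$

We show that $Q\le0$, using $|\dot v|=o(\kappa)$.

If $|\Delta|\le1/2$, then $\bar t/t\to1$ uniformly as $T_0\to\infty$. Hence

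$$Q\le\kappa\big(1-3e^{-1/8}+o(1)\big)<0.$$

If $|\Delta|\ge1/2$, put $t_-=\min(t,\bar t)$. Since $v\le\omega/2$, we have $G_\omega\le G_ve^{-3\Delta^2/8}$. Consequently

$$Q\le G_v\big(C\kappa(t_-)-D_v\big)$$

with an absolute constant $C$. For fixed $t_-$, the quantity $D_v$ increases with $|t-\bar t|$. When $|\Delta|=1/2$, we have $|t-\bar t|\sim1/(2\omega(t_-))$, and so

$$D_v\sim\frac{v|\dot v|}{4\omega^2}(t_-)\sim\frac1{8t_-(\log t_-)^{2/3}}.$$

This exceeds $C\kappa(t_-)$ once $T_0$ is large. □

**Theorem 3.3.** *Let $\beta,b>0$ and $-b<a\le0$.*

*(i) There is a maximal monotone operator $A$ with $A^{-1}(0)=\{0\}$ such that every solution of* (1) *converges strongly to $(0,0)$, while* (S) *fails. Thus* (S$_d$) *fails for all parameters satisfying* (H) *and* (L).

*(ii) The rotation by $\pi/2$ in $\mathbb R^2$ satisfies* (S) *but not* (S$_c$).

**Proof.** (i) Extend the graph of Lemma 3.2 to a maximal monotone operator $B$ with domain in

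$$K=\overline{\rm conv}\{0,X(t),Y(t):t\ge T_0\}.$$

The triple $(Z,-\dot Z,X-Z)$ is an approximate trajectory of $B$. Both $\dot Z$ and $X-Z$ lie in $L^2$, and $Z$ does not converge strongly. By Lemma 2.2, $B$ fails (S).

For $t_*\ge T_0$ and $c\in[0,1]$, the curve

$$\tilde z(t)=c\exp\Big(-\int_{t_*}^t\kappa\Big)Y(t),\qquad t\ge t_*, \tag{17}$$

solves $\dot{\tilde z}\in-B\tilde z$ and tends to $0$.

Let $\xi\in K$. All inner products between values of $\Gamma$ are positive, so $0\le\langle\xi,X(t)\rangle\le\langle\xi,Y(t)\rangle$. Hence $\sup_t\langle\xi,Y(t)\rangle\ge|\xi|^2$. Since $|Y|^2=2$, the number $c=|\xi|^2/2$ lies in $[0,1]$ and satisfies

$$\inf_{t_*}|\xi-cY(t_*)|^2\le|\xi|^2-\tfrac12|\xi|^4. \tag{18}$$

*The case $a=0$.* Take $A=B$. If $\dot z\in-Bz$, then $|z(t)|$ decreases to a limit $\ell$. Compare the solution after time $T$ with the curves (17). The contraction property and (18) give

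$$\ell^2\le|z(T)|^2-\tfrac12|z(T)|^4.$$

Letting $T\to\infty$ yields $\ell=0$. In particular, $0$ is the only zero of $B$.

For a general solution of (7) with $\eta=0$, we have $u=e^{-\nu t}u(0)$ and $\dot x\in-Bx-\nu u$. After time $T$, the curve $x$ stays within $|u(T)|$ of the unperturbed solution issued from $x(T)$. So $x\to0$ as well.

*The case $a<0$.* Put $\lambda=-\eta/\nu>0$, and let $A$ be the Yosida approximation of $B$ with parameter $\lambda$. Thus $A$ is Lipschitz, its only zero is $0$, and $g=Ax$ if and only if $g\in B(x-\lambda g)$. Since $-\dot Z=A(X-\lambda\dot Z)$, Lemma 2.2 shows that $A$ also fails (S).

Given a solution of (7), put $e=u-\lambda g$. Then $(z,g,e)$ is an approximate trajectory of $B$, and $\dot u=-\nu e$. Therefore

$$2\langle g,e\rangle=-\frac1{|\eta|}\frac d{dt}|u|^2-\frac2\lambda|e|^2.$$

For any solution of $\dot{\tilde z}\in-B\tilde z$, inequality (3) gives

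$$\frac d{dt}\Big(|z-\tilde z|^2+\frac{|u|^2}{|\eta|}\Big)+\frac2\lambda|e|^2\le2\langle\dot{\tilde z},e\rangle. \tag{19}$$

First take $\tilde z=0$. Then $z$ and $u$ are bounded and $e\in L^2$. As $A$ is Lipschitz, $e$ is Lipschitz in time, so $e\to0$ and $\dot u\to0$. For each fixed $L$,

$$z(t)-z(t+L)=Lu(t)/\lambda+o(1).$$

Since $z$ is bounded and $L$ is arbitrary, $u\to0$, and hence $g\to0$. By (19), $|z|$ tends to a limit $\ell$. The curve $\xi=z+e$ lies in $K$ and satisfies $g\in B\xi$. Its weak cluster points are zeros of $B$, so $\xi\rightharpoonup0$.

Suppose that $\ell>0$. For each large $T$, choose $t_*$ with $\langle\xi(T),Y(t_*)\rangle\ge|\xi(T)|^2-1/T$, and put $c=|\xi(T)|^2/2$. Because $\xi\rightharpoonup0$ and $Y$ is continuous, $t_*\to\infty$ as $T\to\infty$. Use in (19) the curve (17), translated so that it starts at time $T$.

The function $\Phi=\lambda z+u/\nu$ satisfies $\dot\Phi=-u$ and $\ddot\Phi=\nu e$, and both $\Phi$ and $\dot\Phi$ are bounded. For $j=1,2,3$, the $j$-th derivative of (17) is $O(t^{-j/2})$, uniformly in $c$ and $t_*$. Two integrations by parts give

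$$\sup_{T'\ge T}\Big|\int_T^{T'}\langle\dot{\tilde z},e\rangle\Big|=O(t_*^{-1/2}).$$

Integrating (19) from $T$ to infinity, we obtain

$$\ell^2\le|z(T)-cY(t_*)|^2+\frac{|u(T)|^2}{|\eta|}+O(t_*^{-1/2})\le\ell^2-\tfrac12\ell^4+o(1),$$

a contradiction. Thus $z$ and $u$ tend to $0$, and so do $x$ and $y$.

(ii) Property (S) holds because the space is finite dimensional. Start (7) with $u(0)=0$ and $z(0)\ne0$. If $\eta=0$, then $x$ rotates on a circle. If $\eta<0$, the identity in (8), with the zero solution as comparison and $\langle g,x\rangle=0$, shows that $|z|^2+|u|^2/\eta$ is nondecreasing. Hence $|z|\ge|z(0)|$. If $x$ converged, then $g$, $u$ and $z$ would converge by (7). This would force $g\to0$, hence $x\to0$, $u\to0$ and $z\to0$, which is impossible. □

**Conclusion.** Under (H) and (L), strong convergence of DPM from all initial data is decided by system (1) with any $a>0$. For general monotone operators it is not decided by the semigroup, nor by system (1) with $a<0$. The case $\alpha=0$ gives a statement about the classical algorithm: for an operator with a zero, strong convergence from every point is the same property for all step sequences that are bounded away from zero and satisfy (L).

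Two questions remain open. When (L) fails, Theorem 3.1 shows that (S$_d$) does not imply (S), but we do not know for which steps the reverse implication survives. We have also not determined the largest class of steps for which Theorem 2.4(ii) holds when $A$ is restricted to subdifferentials.
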